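# No Effective Context Free Syntax for the Finite Context Property with Two or More Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clark's lattice based algorithm learns context free grammars (CFGs) in which each non-terminal is defined by at most $f$ contexts. This condition is semantic, and we ask whether it can be replaced by a decidable condition on grammars that gives the same languages. For $f\ge 2$ we show that it cannot, even approximately. Any recursively enumerable set of CFGs that covers Clark's class for $f=2$ must also generate a language outside the much larger class of Kanazawa and Yoshinaka, where non-terminals are described by extended regular expressions over contexts. The bound of two is exact. If rules may have regular right hand sides, then the languages for $f=1$ are precisely those generated by grammars of a simple shape. The main tool is a family of languages that encodes Post's correspondence problem and yet can be tested for equivalence with an arbitrary CFG.

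## 1 Introduction

Results in distributional learning usually describe their target class by a semantic condition. Clark and Eyraud [1] require the language to be substitutable. Clark [2] requires a grammar with the *finite context property* (FCP): each non-terminal must generate exactly the strings that can occur in all of some set of at most $f$ contexts. He remarks in Section 6.1 of that paper that no decidable syntactic description of the class is available, and that this has become usual in the field. Here we ask whether such a description could exist.

The approach has since been taken a long way. Yoshinaka [3] weakened the property and Leiß [4] corrected the algorithm. Kanazawa and Yoshinaka identified the condition that the learner really needs [5], added negative contexts [6], and finally allowed contexts to be combined by all Boolean operations, concatenation and star [7, 8]. We write $\mathcal L_{\mathrm{FCP}}(f)$ for Clark's classes and $\mathcal L_{\mathrm{EXT}}$ for this last one. It is the largest class we know of for which a learner based on contexts has been proposed. All of these definitions are semantic.

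Earlier work on decidability asks whether a given grammar has a given property. This is decidable for the NTS property [9] and undecidable for a variant of the pre-NTS property [10]. It is decidable for Clark-congruentiality when the grammar is deterministic [11]. Undecidability of this kind would not answer our question. We cannot decide whether a CFG generates a regular language, but the right linear grammars still generate exactly the regular languages. To exclude a syntactic description we must exclude every possible normal form, including those whose grammars do not themselves have the FCP.

We prove that for $f\geq 2$ there is no such normal form. Say that a class has an *effective syntax* if it is the class of languages generated by some recursively enumerable set of CFGs. Theorem 2 shows that no class $\mathcal L$ with
$$\mathcal L_{\mathrm{FCP}}(2)\subseteq\mathcal L\subseteq\mathcal L_{\mathrm{EXT}}$$
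has an effective syntax. Thus Clark's theorem cannot be restated for a syntactically defined class of CFGs when $f\ge2$, and the later, stronger context based learners do not change this. In contrast, Theorem 1 gives an explicit syntax for a class between $\mathcal L_{\mathrm{FCP}}(1)$ and $\mathcal L_{\mathrm{EXT}}$.

The strategy for the lower bound is as follows. We arrange that a non-terminal has two types of context, each of which admits some unwanted strings. If an instance of Post's problem has no solution, the two unwanted sets are disjoint, and one context of each type defines the non-terminal. If it has a solution, the two sets meet and the language falls outside $\mathcal L_{\mathrm{EXT}}$. For this half we adapt an example of Kanazawa and Yoshinaka [7, 8],
$$\{a^lb^ma^nb^q \mid l,m,n,q>0,\ l=n \text{ or } m>q\}.$$
The idea that a long block of $b$'s hides the comparison of $l$ with $n$ is theirs.

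The remaining step is to recognise our languages from *any* grammar that generates them. Hopcroft [12] showed that there are unbounded languages with which equivalence is decidable. We show that this can hold uniformly over a family that encodes an undecidable problem. An effective syntax would then let us enumerate the unsolvable instances of Post's problem.

## 2 Contexts

### 2.1 Notation

We write $\lambda$ for the empty string, $w^R$ for the reversal of $w$, and $|w|_a$ for the number of $a$'s in $w$. A context is a pair of strings $(l,r)$. We put $(l,r)\odot w=lwr$ and extend this to sets. The *quotient* of a language $L$ by a context is
$$l\backslash L/r=\{w\mid lwr\in L\}.$$
The intersections of quotients are the sets of strings that occur in the syntactic concept lattice of $L$.

For a CFG $G=\langle\Sigma,V,P,S\rangle$, we write $L(G,N)$ for the set of terminal strings derived from $N$, and $L(G)=L(G,S)$. A grammar is *reduced* if every non-terminal occurs in the derivation of some string of $L(G)$. We convert to Chomsky normal form (CNF) only when $\lambda\notin L(G)$, and then use no $\lambda$-rules. In an *extended* CFG the right hand sides of each non-terminal form a regular subset of $(V\cup\Sigma)^*$, given by a finite automaton. We use the standard closure properties and decision procedures for CFGs without comment [13].

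### 2.2 Classes

**Definition 1.** A CFG or extended CFG $G$ has the *$f$-FCP* if each $L(G,N)$ is an intersection of at most $f$ quotients of $L(G)$. The class $\mathcal L_{\mathrm{FCP}}(f)$ consists of the languages of CNF grammars with the $f$-FCP. The class $\mathcal L_{\mathrm{EFCP}}(f)$ consists of the languages of extended CFGs with the $f$-FCP.

The later learners do not need to describe $L(G,N)$ exactly. Suppose that we assign a language $X_N$ to each non-terminal $N$ of a CFG. For $\alpha\in(V\cup\Sigma)^*$, let $X(\alpha)$ be the language obtained by substituting $X_N$ for each $N$, and extend this to sets of strings $\alpha$ by union. The assignment is *sound* if $X_S\subseteq L(G)$ and $X(\alpha)\subseteq X_N$ for every rule $N\to\alpha$. These are the sound pre-fixed points of [5, 7].

For a sound assignment, $\alpha\stackrel{*}{\Rightarrow}\beta$ implies $X(\beta)\subseteq X(\alpha)$. In particular,
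$$L(G,N)\subseteq X_N,\qquad\text{and}\qquad S\stackrel{*}{\Rightarrow}l\alpha r\ \text{ implies }\ X(\alpha)\subseteq l\backslash L(G)/r. \tag{1}$$

**Definition 2.** Let $\mathrm{Rat}(L)$ be the closure of the finite languages and the quotients of $L$ under union, concatenation and star. Let $\mathrm{Ext}(L)$ be their closure under these operations and complement. A language $L$ is in $\mathcal L_{\mathrm{RAT}}$ if some CFG for $L$ has a sound assignment with all values in $\mathrm{Rat}(L)$. The class $\mathcal L_{\mathrm{EXT}}$ is defined in the same way from $\mathrm{Ext}(L)$.

We put no bound on the length of the rules or on the size of the expressions. Clearly $\mathcal L_{\mathrm{RAT}}\subseteq\mathcal L_{\mathrm{EXT}}$.

**Lemma 1.** *For every $f\ge1$ we have $\mathcal L_{\mathrm{FCP}}(f)\subseteq\mathcal L_{\mathrm{EFCP}}(f)\subseteq\mathcal L_{\mathrm{EXT}}$. Moreover $\mathcal L_{\mathrm{EFCP}}(1)\subseteq\mathcal L_{\mathrm{RAT}}$.*

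*Proof.* The first inclusion is trivial. For the others, turn an extended CFG $G$ into a CFG by making the states of its automata into new non-terminals. Add $N\to q$ if $q$ is the initial state of the automaton for $N$. Add $q\to Yq'$ for each transition from $q$ to $q'$ labelled $Y$, and $q\to\lambda$ for each final state.

The old non-terminals keep their languages. Each new one generates a regular set with the languages $L(G,N)$ substituted into it. So it is built from those languages and finite ones by union, concatenation and star. The assignment that gives each non-terminal the language it generates is sound, and has values in the required family. ∎

**Definition 3.** A class of languages has an *effective syntax* if it equals $\{L(G)\mid G\in\mathcal G\}$ for some recursively enumerable set $\mathcal G$ of CFGs.

Any decidable condition on CFGs gives an effective syntax. So does any decidable condition on extended CFGs or pushdown automata, since these can be converted effectively to CFGs.

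## 3 One Context

We start with the positive result. To force a non-terminal to be defined by a context, we give it sole responsibility for the strings of the language that begin and end in that way.

**Definition 4.** An extended CFG is *framed*, with width $n\ge1$, if its non-terminals are $S$ and the symbols $[l,r]$ for $l,r\in\Sigma^n$, and the rules for $S$ consist of

- all the rules $S\to l\,[l,r]\,r$, and
- some rules $S\to w$ with $w\in\Sigma^*$ and $|w|<2n$.

The right hand sides of each $[l,r]$ may be any regular set.

*Example 1.* The Dyck language over $a,b$ has a framed grammar of width 1. We include $S\to\lambda$, give $[a,b]$ the right hand sides $S(baS)^*$, and give the other three symbols no rules.

**Theorem 1.** *The languages of framed grammars are exactly those of $\mathcal L_{\mathrm{EFCP}}(1)$, and this class equals $\mathcal L_{\mathrm{RAT}}$. It therefore has an effective syntax, and it lies between $\mathcal L_{\mathrm{FCP}}(1)$ and $\mathcal L_{\mathrm{EXT}}$.*

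We first express every quotient in terms of the non-terminals. We use Büchi's theorem [14]: the strings reachable from a regular set by finitely many prefix rewriting rules $u\gamma\Rightarrow v\gamma$, applied any number of times, form a regular set.

**Lemma 2.** *For every CFG $G$ and context $(l,r)$ there is a regular set $R\subseteq(V\cup\Sigma)^*$ such that $X(R)=l\backslash L(G)/r$ for every sound assignment $X$.*

*Proof.* By (1), it is enough to find a regular set $R$ with two properties: $S\stackrel{*}{\Rightarrow}l\alpha r$ for all $\alpha\in R$, and every string of $l\backslash L(G)/r$ is derived from some $\alpha\in R$. For $(\lambda,\lambda)$ we take $R=\{S\}$.

Suppose that $R$ works for $(l,r)$, and let $\sigma\in\Sigma$. Let $\widehat R$ be the set of strings reachable from $R$ by applying a rule to the first symbol zero or more times. It is regular by Büchi's theorem, and hence so is $R_\sigma=\{\beta\mid\sigma\beta\in\widehat R\}$. Every $\beta\in R_\sigma$ satisfies $S\stackrel{*}{\Rightarrow}l\sigma\beta r$.

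If $l\sigma wr\in L(G)$, then some $\alpha\in R$ derives $\sigma w$. A leftmost derivation rewrites the first symbol until that symbol is a terminal. At that point it has reached a string $\sigma\beta$ with $\beta\in R_\sigma$ and $\beta\stackrel{*}{\Rightarrow}w$. So $R_\sigma$ works for $(l\sigma,r)$. The step to $(l,\sigma r)$ is symmetric, and the lemma follows by induction on $|lr|$. ∎

*Proof of Theorem 1.* In a framed grammar $G$, a string $lwr$ with $|l|=|r|=n$ can only be derived by starting with $S\to l[l,r]r$. Hence $L(G,[l,r])=l\backslash L(G)/r$. Since $S$ is defined by $(\lambda,\lambda)$, the grammar has the 1-FCP. By Lemma 1, it remains to find a framed grammar for each $L\in\mathcal L_{\mathrm{RAT}}$.

Take a CFG for $L$ with a sound assignment $X$ in $\mathrm{Rat}(L)$. Finitely many quotients $u\backslash L/v$ are used to build the sets $X_N$. Choose $n\ge1$ so that $|u|,|v|\le n$ for all of them, and put $Q_{l,r}=l\backslash L/r$ for $l,r\in\Sigma^n$. Let $\mathcal K$ be the closure of these sets and the finite languages under union, concatenation and star.

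If $|u|,|v|\le n$, then $u\backslash L/v$ is the union of a finite set and
$$\bigcup\{x\,Q_{ux,yv}\,y\mid x\in\Sigma^{n-|u|},\ y\in\Sigma^{n-|v|}\}.$$
So each $X_N$ is in $\mathcal K$. By Lemma 2, *every* quotient of $L$ is then in $\mathcal K$.

For $l,r\in\Sigma^n$ and $\sigma\in\Sigma$ we can therefore choose a regular set $R_{l,\sigma,r}$, over $\Sigma$ and the symbols $[l',r']$, which becomes $l\sigma\backslash L/r$ when each $[l',r']$ is replaced by $Q_{l',r'}$. Give $[l,r]$ the right hand sides $\bigcup_\sigma\sigma R_{l,\sigma,r}$, together with $\lambda$ if $lr\in L$.

Read these rules as language equations. The sets $Q_{l,r}$ are one solution, and the languages generated by the symbols $[l,r]$ are another. Any two solutions agree on $\lambda$. The membership of $\sigma w$ in a component is determined by the membership of the substrings of $w$ in the components. By induction on length, the two solutions are equal. Adding the rules $S\to l[l,r]r$, and $S\to w$ for each $w\in L$ with $|w|<2n$, gives a framed grammar for $L$. ∎

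## 4 Equivalence

We now prepare the lower bound by finding a family of languages that can be recognised from arbitrary grammars.

### 4.1 Inner strings

An instance $p$ of Post's correspondence problem is a list of pairs $(v_{1,j},v_{2,j})$, $1\le j\le k$, of non-empty strings over $\{0,1\}$. It is *solvable* if $v_{1,j_1}\cdots v_{1,j_t}=v_{2,j_1}\cdots v_{2,j_t}$ for some non-empty sequence of indices. From a program one can compute an instance that is solvable if and only if the program halts [13].

For $i=1,2$ define the linear language
$$M_i=\{0^{j_1}1\cdots0^{j_t}1\,\#\,(v_{i,j_1}\cdots v_{i,j_t})^R\mid t\ge1,\ 1\le j_1,\dots,j_t\le k\},$$
and put $M=M_1\cup M_2$. Then $p$ is solvable if and only if $M_1\cap M_2\neq\emptyset$. We will make repeated use of the following finiteness property.

> **(F)** For each $u$ there are at most two strings $v$ with $u\#v\in M$. For each $v$ there are finitely many such $u$.

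We call $I=\{0,1,\#\}$ the *inner* letters and $a,b,c,d,e_1,e_2$ the *outer* letters. Together they form the alphabet $\Sigma_0$. Let $\pi$ be the homomorphism that erases the outer letters. The set of *outer contexts* is
$$\mathcal O=a^*\times b^*c^*d^*e_1^*e_2^*,$$
which we identify with $\mathbb N^6$ by counting letters.

Suppose that $G$ is reduced and that every string of $L(G)$ contains exactly one $\#$. Then all strings derived from a given non-terminal contain the same number of $\#$'s. We call the non-terminal *central* if this number is one and *lateral* if it is zero.

**Lemma 3.** *If $G$ is reduced and $L(G)\subseteq\mathcal O\odot M$, then $\pi(L(G,B))$ is finite for every lateral $B$.*

*Proof.* Fix terminal strings $u,v$ with $S\stackrel{*}{\Rightarrow}uBv$. As $w$ ranges over $L(G,B)$, the strings $\pi(uwv)\in M$ all agree on one side of $\#$. By (F) there are finitely many of them, and each $\pi(w)$ is a substring of one. ∎

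A one-way finite transducer is *2-valued* if it has at most two outputs for each input. It is decidable whether a transducer is 2-valued [15], and whether two 2-valued transducers define the same relation [16].

**Lemma 4.** *Given $p$, a CFG $G$, and a choice of $M'\in\{\emptyset,M_1,M_2,M\}$, we can decide whether $L(G)=M'$.*

*Proof.* Emptiness is decidable, so assume that both languages are non-empty. Answer no unless $L(G)\subseteq\{0,1\}^*\#\{0,1\}^*$. Put $G$ in reduced CNF. If a lateral non-terminal generates an infinite language, answer no; this is correct by Lemma 3.

Otherwise replace the lateral non-terminals by the strings they generate. The remaining rules have the forms $A\to uA'$, $A\to A'v$ and $A\to\#$, with $u,v\in\{0,1\}^+$. Regard them as the moves of a transducer with initial state $S$. The first reads $u$, the second writes $v^R$, and the third reads $\#$ and accepts. This transducer defines the relation
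$$\{(u\#,v^R)\mid u\#v\in L(G)\}.$$
If it has a cycle that reads nothing, then some input has infinitely many outputs and we answer no. If it has none, moves that read nothing can be merged into the following reading move.

The same construction applied to a grammar for $M'$ gives a 2-valued transducer, by (F). So we test whether the transducer for $G$ is 2-valued, and if it is, we test the two for equivalence. ∎

### 4.2 Outer contexts

For $y\in\mathcal O$, the *slice* of $L$ at $y$ is $L[y]=\{x\in I^*\mid y\odot x\in L\}$. The next lemma says that a grammar can pass only finitely much information between the outer context and the inner string.

We need two facts about semilinear sets. The Parikh image of a context free language is effectively semilinear [17]. Semilinear sets are effectively closed under Boolean operations, and their emptiness is decidable [18].

**Lemma 5.** *Given a CFG $G$ with $L(G)\subseteq\mathcal O\odot M$, we can compute finitely many semilinear subsets of $\mathcal O$ such that $L(G)[y]$ depends only on which of them contain $y$.*

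*Proof.* We may assume that $L(G)\ne\emptyset$ and that $G$ is in reduced CNF. By Lemma 3 we can compute a bound $h$ on the number of inner letters in any string derived from a lateral non-terminal.

Consider a derivation tree of $lxr$, where $(l,r)\in\mathcal O$ and $x\in M$. Let $S=A_0,A_1,\dots,A_m$ be the non-terminals on the path to $\#$. Step $i$ of this path gives $A_{i-1}\stackrel{*}{\Rightarrow}u_iA_iv_i$, where one of $u_i,v_i$ is empty and the other is derived from a lateral non-terminal. Let $t$ be the last step that produces an outer letter, with $t=0$ if there is none. We claim that steps $1,\dots,t$ produce at most $(|V|+1)h$ inner letters.

Suppose that $u_t$ contains an outer letter; the case of $v_t$ is symmetric. To the left of $\#$, all outer letters precede all inner letters, so $\pi(u_1\cdots u_{t-1})=\lambda$. Suppose that more than $|V|$ steps $i<t$ had $\pi(v_i)\neq\lambda$. Then two of them, $i<j$, would have $A_{i-1}=A_{j-1}$. Repeating steps $i,\dots,j-1$ and applying $\pi$ would give infinitely many strings of $M$ that agree to the left of $\#$, contrary to (F). So at most $|V|+1$ of the first $t$ steps produce inner letters, which proves the claim.

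It follows that $x=uzv$, where
$$S\stackrel{*}{\Rightarrow}l\,uA_tv\,r,\qquad z\in L(G,A_t)\cap I^*,\qquad |uv|\le(|V|+1)h.$$
For each triple $\tau=(u,A,v)$ with $A$ central, $u,v\in\{0,1\}^*$ and $|uv|\le(|V|+1)h$, put
$$W_\tau=\{(l,r)\in\mathcal O\mid S\stackrel{*}{\Rightarrow}l\,uAv\,r\}.$$
The sentential forms of $G$ are a context free language. Intersecting it with $a^*\,uAv\,b^*c^*d^*e_1^*e_2^*$ and counting outer letters shows that $W_\tau$ is effectively semilinear. Finally,
$$L(G)[y]=\bigcup\{u\,(L(G,A)\cap I^*)\,v\mid y\in W_{(u,A,v)}\}.$$
We have just proved the inclusion from left to right, and the other inclusion follows by composing derivations. ∎

**Lemma 6.** *Given $p$, semilinear sets $Y_1,Y_2\subseteq\mathcal O$, and an arbitrary CFG $G$, we can decide whether $L(G)=(Y_1\odot M_1)\cup(Y_2\odot M_2)$.*

*Proof.* Call the right hand side $K$. The image $\pi(K)$ and each slice $K[y]$ are among $\emptyset,M_1,M_2,M$, and we can compute which from $Y_1$ and $Y_2$.

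Check that $L(G)$ is contained in the regular set $\mathcal O\odot I^*$, and use Lemma 4 to check that $\pi(L(G))=\pi(K)$. If either check fails, answer no. Otherwise $L(G)\subseteq\mathcal O\odot M$, so Lemma 5 applies.

The sets from that lemma, together with $Y_1$ and $Y_2$, divide $\mathcal O$ into finitely many semilinear cells. Both $L(G)[y]$ and $K[y]$ are constant on each cell. Choose one $y$ from each non-empty cell, construct a CFG for $L(G)[y]$, and compare it with $K[y]$ by Lemma 4. The two languages are equal if and only if all these comparisons succeed. ∎

Note that this procedure never needs to know whether $M_1$ and $M_2$ meet.

## 5 Two Contexts

**Theorem 2.** *Let $\mathcal G$ be a recursively enumerable set of CFGs, all of whose languages are in $\mathcal L_{\mathrm{EXT}}$. Then there is a CNF grammar with the 2-FCP, over a fixed alphabet of eleven letters, whose language is generated by no member of $\mathcal G$. Such a grammar can be computed from a program that enumerates $\mathcal G$.*

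### 5.1 Construction

Given an instance $p$, define
$$\begin{aligned}
E&=\{a^nxb^mc^n\mid x\in M_1,\ n\ge0,\ m\ge1\},\\
H&=\{b^mc^nd^q\mid m\ge1,\ n\ge0,\ m\ge q\ge0\},\\
K_p&=E\,d^*\{e_1,e_2\}\ \cup\ a^+M_1He_1\ \cup\ a^+M_2He_2.
\end{aligned}$$
Every $w\in K_p$ satisfies
$$w\in a^*I^+b^+c^*d^*\{e_1,e_2\}, \tag{2}$$
$$|w|_a=|w|_c\quad\text{or}\quad|w|_b\ge|w|_d. \tag{3}$$

We will add some further strings to $K_p$, to supply contexts for the routine non-terminals of a grammar.

**Definition 5.** A language $L$, over any alphabet, is a *completion* of $K_p$ if $L\cap\Sigma_0^*=K_p$ and no string of $L\setminus\Sigma_0^*$ contains both $a$ and $\#$.

**Lemma 7.** *Given $p$ and a CFG $G$, we can decide whether $L(G)$ is a completion of $K_p$.*

*Proof.* The language $K_p$ has the form $(Y_1\odot M_1)\cup(Y_2\odot M_2)$ for fixed semilinear sets $Y_1,Y_2$. So Lemma 6, applied to a grammar for $L(G)\cap\Sigma_0^*$, decides the first condition. The second condition says that $L(G)$ is disjoint from a regular set. ∎

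**Lemma 8.** *From $p$ we can compute a CNF grammar $G_p$ over $\Sigma_0\cup\{\mu,\nu\}$ that generates a completion of $K_p$. If $p$ is unsolvable, then $G_p$ has the 2-FCP.*

*Proof.* Take reduced CNF grammars, with disjoint sets of non-terminals, for the seven context free languages
$$\{a\},\quad\{c\},\quad a^+,\quad b^+,\quad M_1,\quad d^*\{e_1,e_2\},\quad M_1He_1\cup M_2He_2.$$
List all their non-terminals as $B_1,\dots,B_t$, where $B_1,\dots,B_7$ are the start symbols in the order shown. Each of the seven languages avoids $a$ or avoids $\#$, and so the same holds for the language of every $B_j$.

The grammar $G_p$ has all the rules of these grammars, together with
$$\begin{aligned}
&S\to U_0B_6\mid B_3B_7\mid N_\mu Q_1\mid N_\nu N_\mu,\\
&U_0\to B_1U_1\mid B_5B_4,\qquad U_1\to U_0B_2,\qquad N_\mu\to\mu,\qquad N_\nu\to\nu,\\
&Q_j\to N_\nu B_j\quad(1\le j\le t),\qquad Q_j\to N_\mu Q_{j+1}\quad(1\le j<t).
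\end{aligned}$$
Its language is
$$L=K_p\ \cup\ \{\nu\mu\}\ \cup\ \bigcup_{j=1}^t\mu^j\nu\,L(G_p,B_j),$$
which is a completion of $K_p$. Table 1 lists contexts for each non-terminal.

| $N$ | $L(G_p,N)$ | Contexts |
|---|---|---|
| $S$ | $L$ | $(\lambda,\lambda)$ |
| $B_j$ | $L(G_p,B_j)$ | $(\mu^j\nu,\lambda)$ |
| $Q_j$ | $\bigcup_{i\ge j}\mu^{i-j}\nu L(G_p,B_i)$ | $(\mu^j,\lambda)$ |
| $N_\mu$ | $\{\mu\}$ | $(\nu,\lambda)$ |
| $N_\nu$ | $\{\nu\}$ | $(\lambda,\mu)$ |
| $U_0$ | $E$ | $(a,ce_1),\ (a,ce_2)$ |
| $U_1$ | $Ec$ | $(aa,ce_1),\ (aa,ce_2)$ |

**Table 1.** Contexts that define the non-terminals of $G_p$ when $p$ is unsolvable.

The first five rows can be read off the formula for $L$. For the last two, a string of $L$ that starts with $a$ and ends with $ce_i$ lies in $K_p$ and contains no $d$. Therefore
$$a\backslash L/ce_i=E\cup a^*M_ib^+c^*,\qquad aa\backslash L/ce_i=Ec\cup a^*M_ib^+c^*.$$
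If $p$ is unsolvable, the sets $a^*M_1b^+c^*$ and $a^*M_2b^+c^*$ are disjoint. The intersections over $i=1,2$ are then $E$ and $Ec$ respectively. ∎

### 5.2 Proof

In the next two lemmas we assume that $p$ is solvable. We fix $s\in M_1\cap M_2$ and a completion $L$ of $K_p$, and show that $L\notin\mathcal L_{\mathrm{EXT}}$.

For $k\ge1$, let $Z_k$ be the set of all prefixes of the strings $sb^mc^n$ with $m\ge k$ and $n\ge0$. For a language $X$ and a string $z$, put
$$T_X(z)=\{i\in\mathbb N\mid a^iz\in X\}.$$
We call $X$ *tame* if, for some $k$, the function $T_X$ takes only finitely many values on $Z_k$. The sets $Z_k$ decrease as $k$ grows, so one $k$ serves for any finite collection of tame languages.

**Lemma 9.** *Every member of $\mathrm{Ext}(L)$ is tame.*

*Proof.* Finite languages are clearly tame. Let $X=l\backslash L/r$ and take $k=|r|+1$. All but finitely many $z\in Z_k$ have the form $sb^mc^n$ with $m\ge k$. For such a $z$ and any $i\ge1$, the string $w=la^izr$ contains both $a$ and $\#$, so it is in $L$ if and only if it is in $K_p$. By (2), this requires
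$$l\in a^*\qquad\text{and}\qquad c^nr\in b^*c^*d^*\{e_1,e_2\}.$$
These conditions are also sufficient. Indeed $|w|_d\le|r|<m$ and $s$ belongs to both $M_1$ and $M_2$, so $w$ lies in $a^+M_1He_1$ or in $a^+M_2He_2$. The conditions do not involve $i$. Hence $T_X(z)$ is one of $\emptyset$, $\{0\}$, $\mathbb N\setminus\{0\}$ and $\mathbb N$, and $X$ is tame.

Now suppose that $T_X$ and $T_Y$ take finitely many values on $Z_k$. The same is immediate for $X\cup Y$ and for the complement of $X$.

For concatenation, a factorisation of $a^iz$ cuts either $a^i$ or $z$. Writing $+$ for the elementwise sum of sets of numbers, we get
$$T_{XY}(z)=\bigl(T_X(\lambda)+T_Y(z)\bigr)\ \cup\ \bigcup\{T_X(z_1)\mid z=z_1z_2,\ z_2\in Y\}.$$
For star and $z\ne\lambda$, we single out the factor that contains the first letter of $z$, and get
$$T_{X^*}(z)=T_{X^*}(\lambda)+\bigcup\{T_X(z_1)\mid z=z_1z_2,\ z_1\neq\lambda,\ z_2\in X^*\}.$$
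Since $Z_k$ is closed under prefixes, all the sets $T_X(z_1)$ come from one finite family, which has only finitely many unions. Hence $XY$ and $X^*$ are tame. ∎

We use Ogden's lemma [19] in the following form. For each CFG $G$ there is a number $n$ with this property. If at least $n$ positions of $w\in L(G)$ are marked, then $w=u_1v_1xv_2u_2$, where $v_1v_2$ contains a marked position and, for some non-terminal $N$,
$$S\stackrel{*}{\Rightarrow}u_1Nu_2,\qquad N\stackrel{*}{\Rightarrow}v_1Nv_2,\qquad N\stackrel{*}{\Rightarrow}x.$$

**Lemma 10.** *Every sound assignment for a CFG that generates $L$ has a value that is not tame.*

*Proof.* Suppose that all the values $X_N$ are tame, with a common $k$. Apply Ogden's lemma to
$$a^n\,s\,b^k\,c^n\,d^{k+1}e_1\in K_p,$$
with the $a$'s marked. All the strings $w_t=u_1v_1^txv_2^tu_2$ lie in $L\cap\Sigma_0^*=K_p$.

The difference $|w_t|_b-|w_t|_d$ is an affine function of $t$ with value $-1$ at $t=1$. It is therefore negative at $t=0$ or at $t=2$. For that $t$, condition (3) gives $|w_t|_a=|w_t|_c$. This equality also holds at $t=1$, so $v_1v_2$ contains the same number $h$ of $a$'s as of $c$'s. The marking ensures that $h\ge1$.

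Since $w_2$ satisfies (2), if $v_1$ or $v_2$ contains an $a$ then it consists only of $a$'s, and likewise for $c$. Thus $v_1=a^h$ and $v_2=c^h$. For some $i,j\ge0$ we then have
$$u_1=a^{n-h-i},\qquad x=a^isb^kc^j,\qquad u_2=c^{n-h-j}d^{k+1}e_1.$$

Put $z_t=sb^kc^{j+th}\in Z_k$. The non-terminal $N$ derives $a^{i+th}z_t$, so $i+th\in T_{X_N}(z_t)$ by (1). Conversely, if $a^{i'}z_t\in X_N$, then (1) gives $u_1a^{i'}z_tu_2\in L\cap\Sigma_0^*=K_p$. This string has fewer $b$'s than $d$'s, so (3) forces $i'=i+th$.

Hence $T_{X_N}(z_t)=\{i+th\}$ for every $t\ge0$. These are infinitely many values on $Z_k$, a contradiction. ∎

*Proof of Theorem 2.* Let $\mathcal P$ be the set of instances $p$ such that some member of $\mathcal G$ generates a completion of $K_p$. By Lemma 7, a program that enumerates $\mathcal G$ gives one that enumerates $\mathcal P$. By Lemmas 9 and 10, no completion of $K_p$ is in $\mathcal L_{\mathrm{EXT}}$ when $p$ is solvable. So every instance in $\mathcal P$ is unsolvable.

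For a program $e$, let $p(e)$ be the instance, computed from $e$, that is solvable if and only if $e$ halts. By the recursion theorem we can construct a program $e$ that enumerates $\mathcal P$ and halts exactly if $p(e)$ appears. If $e$ halted, then $p(e)$ would be a solvable member of $\mathcal P$. So $e$ does not halt, which means that $p(e)$ is unsolvable and is not in $\mathcal P$.

By Lemma 8, the grammar $G_{p(e)}$ has the 2-FCP and generates a completion of $K_{p(e)}$. Since $p(e)\notin\mathcal P$, no member of $\mathcal G$ generates that language. ∎

Combining the two theorems with Lemma 1 gives the threshold.

**Corollary 1.** *No class between $\mathcal L_{\mathrm{FCP}}(2)$ and $\mathcal L_{\mathrm{EXT}}$ has an effective syntax. For $f\ge1$, each of the following holds if and only if $f=1$:*

1. *$\mathcal L_{\mathrm{FCP}}(f)$ is contained in a subclass of $\mathcal L_{\mathrm{EXT}}$ that has an effective syntax;*
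2. *$\mathcal L_{\mathrm{EFCP}}(f)$ has an effective syntax.*

## 6 Discussion

The interval in Corollary 1 contains Clark's classes for all $f\ge2$ and their union. It also contains the corresponding weak and very weak classes [3, 5], with binary or longer rules, and the classes of [6] that allow at least two positive contexts. Some upper limit is needed, since the class of all context free languages has an effective syntax. The two theorems identify intersection as the source of the difficulty. Quotients may be combined by union, concatenation and star without limit, and the class still has a normal form. Once we also admit the intersection of two quotients, it has none.

Theorem 2 also limits what can be proved about individual languages. Take a recursively axiomatised theory, and suppose that all its theorems of the form "$L(G)\in\mathcal L_{\mathrm{EXT}}$" are true. The grammars for which it proves this statement form a recursively enumerable set. So there is a language in $\mathcal L_{\mathrm{FCP}}(2)$ for which the theory cannot prove the statement, whichever CFG is used to name the language.

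Lemma 6 applies to other semantic conditions too. Ginsburg and Ullian [20] showed that inherent ambiguity is undecidable. A construction of the same kind, combined with our lemma, rules out a normal form.

**Corollary 2.** *The class of unambiguous context free languages has no effective syntax.*

*Proof.* Put $D_1=\{b^nc^nd^m\mid m,n\ge0\}$, $D_2=\{b^mc^nd^n\mid m,n\ge0\}$ and $J_p=M_1D_1\cup M_2D_2$. If $p$ is unsolvable, $J_p$ is a disjoint union of two unambiguous languages, and so is unambiguous.

If $s\in M_1\cap M_2$, then $J_p\cap s\{b,c,d\}^*=s(D_1\cup D_2)$. Intersection with a regular set preserves unambiguity. Erasing the inner letters from an unambiguous grammar for $s(D_1\cup D_2)$ would give an unambiguous grammar for $D_1\cup D_2$, which is the standard inherently ambiguous language [19]. So $J_p$ is unambiguous exactly when $p$ is unsolvable.

By Lemma 6 we can search any enumeration of CFGs for one that generates $J_p$. An effective syntax would therefore make the unsolvable instances recursively enumerable, which they are not. ∎

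Several questions remain. Theorem 1 uses regular right hand sides, and we do not know whether $\mathcal L_{\mathrm{FCP}}(1)$ itself has an effective syntax. That theorem also supplies no new learner. Framed grammars lie within the scope of [7], but our proof puts no uniform bound on the size of the expressions that they need. Theorem 2 concerns CFGs and formalisms that can be converted effectively to them, so it says nothing about a syntax based on context sensitive representations. Nor does it cover the classes whose non-terminals are defined by finite sets of strings [3].

## 7 Conclusion

We have determined for which $f$ Clark's class can be covered by a syntactically defined class of CFGs without leaving $\mathcal L_{\mathrm{EXT}}$. For one context the framed grammars do this. For two or more, every recursively enumerable set of CFGs either misses a language with the 2-FCP or includes a language outside $\mathcal L_{\mathrm{EXT}}$.
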